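# Doubly Robust Actor-Critic without Coverage: Exploration and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust actor-critic methods have optimality gaps that are products of critic errors, but they start from data that already cover the relevant policies. We show that double robustness survives when the learner must explore, and we determine which critics it depends on. Let $\epsilon_q,\epsilon_\rho,\epsilon_{d_q},\epsilon_{d_\rho}$ be the best-in-class linear approximation errors of the value function, the density ratio, and their one-step policy derivatives. For any discounted MDP with effective horizon $H$, features of dimension $d$, and finite policy class, our algorithm uses polynomially many episodes and competes with the best policy in the class up to
$$\epsilon+\mathrm{poly}(d,H)\cdot\min\{\epsilon_\rho,\epsilon_{d_\rho}\}\cdot\epsilon_{d_q},$$
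ignoring logarithms. It needs no coverage, Bellman completeness, nonsingularity condition, or knowledge of the errors. We also prove that this product is unavoidable, even when every policy in the class has an exactly linear value function. The two bounds determine the error floor as a function of all four errors, up to factors polynomial in $d$ and $H$. The algorithm is sample efficient, but we do not claim computational efficiency.

## 1 Introduction

Reinforcement learning (RL) with imperfect function approximation typically has an error floor that further samples do not remove. Xu et al. (2021) showed that this floor can be of second order. Their algorithm, DR-Off-PAC, learns four nuisance functions: the value function $Q$, the density ratio $\rho$, and their policy derivatives $d^q$ and $d^\rho$. The critics contribute
$$\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q$$
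to its optimality gap. The guarantee presupposes a data distribution that covers every policy in the class. It also requires three matrices to be nonsingular, and it measures errors at the critics' fixed points. The global version adds a Fisher information condition and a first-order error for the actor.

In online RL no covering distribution is supplied, so the critics must also decide where to collect data. This creates two obstacles. First, a doubly robust correction is an average over data, and it cannot repair an error on states that have not been reached. Second, an optimistic learner deliberately tries critics that may be far from the truth. Multiplying the ratio error by the error of such a critic gives only a first-order bound.

*Our first question is whether an algorithm that must explore can still have an optimality gap that is a product of best-in-class approximation errors.*

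A positive answer would leave open which products are needed. The bound above has three of them, and it comes without a lower bound.

*Our second question is how the best achievable gap depends on all four errors.*

### 1.1 Main Contributions

**Doubly Robust Exploration:** We give a doubly robust optimistic actor-critic algorithm, DR-OAC. Its error floor is proportional to $\min\{\epsilon_\rho,\epsilon_{d_\rho}\}\,\epsilon_{d_q}$, and its sample complexity scales as $\tilde O(\epsilon^{-2})$ (Theorem 2). The floor vanishes if any one of $\rho$, $d^\rho$, $d^q$ is well specified, and the learner need not know which. The value function may be arbitrarily complex. There is no actor approximation term, because the algorithm competes directly with the policy class.

**Matching Lower Bound:** With subexponentially many episodes, every learner can be forced to incur a gap of order $\min\{\epsilon_\rho,\epsilon_{d_\rho}\}\,\epsilon_{d_q}/H$, even when $\epsilon_q=0$ (Theorem 3). In the worst case, an exact value model therefore cannot replace the derivative critic. In particular, the familiar product $\epsilon_\rho\epsilon_q$ is unattainable under exploration.

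### 1.2 Related Work

Doubly robust evaluation in RL was developed by Jiang & Li (2016) and Tang et al. (2020), among others, and extended to policy gradients by Huang & Jiang (2020) and Kallus & Uehara (2020). Xu et al. (2021), our starting point, carried the property over to the optimality gap. Recently, van der Laan & Kallus (2026a,b) removed Bellman completeness from fitted value and ratio evaluation and obtained doubly robust value bounds. None of these works addresses exploration.

One line of work explores with value features. Du et al. (2020) and Lattimore et al. (2020) showed that misspecification is amplified by the dimension. Weisz et al. (2023) gave a sample-efficient online algorithm when the value functions of all policies are nearly linear. Ke et al. (2026) obtained computational efficiency for deterministic dynamics, and Lin et al. (2026) studied optimistic actor-critic in linear MDPs. These results need the value-side model to be accurate on its own.

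Another line explores with densities. Huang et al. (2023) learn low-rank MDPs from density features, including features chosen from a finite family. Du et al. (2021) and Amortila et al. (2024) combine occupancy or ratio assumptions with a realizable value class. With only a policy class, the sample complexity can be exponential in the rank (Sekhari et al., 2021). To our knowledge, no earlier exploration guarantee multiplies the misspecification errors of the two kinds of model.

Several of our ingredients are known:

- Global optimism with a volume argument comes from Jiang et al. (2017) and Du et al. (2021).
- Critic I combines occupancy spanners (Huang et al., 2023) with Scheffé tests (Yatracos, 1985).
- Critic III follows the idea of Weisz et al. (2023) that a failed linearity check reveals a constraint on the true parameter.
- Our value model uses successor features (Barreto et al., 2017) and resembles the blip representation of Robins (2004).
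- Our lower bound adapts the hypercube game of Weisz et al. (2022).

The main new step is to run value-side elimination on the small signed measures that the ratio model fails to explain.

## 2 Background and Problem Formulation

Consider an MDP $(\mathcal S,\mathcal A,P,r,\mu_0,\gamma)$ with rewards in $[-1,1]$ of mean $r(s,a)$. Put $A=|\mathcal A|$ and $H=1/(1-\gamma)$. We take $\mathcal S$ finite to avoid measurability questions. No bound depends on its size.

For a policy $\pi$, write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. Let $(PV)(s,a)=\mathbb E[V(s')|s,a]$ and $(P_\pi V)(s)=(PV)(s,\pi)$. Signed measures are row vectors, $\langle\nu,f\rangle$ is the integral of $f$ against $\nu$, and $(\nu\otimes\pi)(s,a)=\nu(s)\pi(a|s)$. The value function and state occupancy satisfy
$$Q_\pi=r+\gamma P[Q_\pi(\cdot,\pi)],\qquad \nu_\pi=(1-\gamma)\mu_0+\gamma\nu_\pi P_\pi. \tag{1}$$
The objective is $J(\pi)=\langle\nu_\pi,r(\cdot,\pi)\rangle$.

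**Access model.** The learner runs episodes from $\mu_0$ and may end an episode at any time. It has no dataset and no simulator. It is given:

- a finite class $\Pi$ of stationary policies;
- a finite family $\Psi$ of candidate ratio features $\psi:\mathcal S\to\mathbb R^{d_1}$;
- features $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_2}$ with $\|\phi\|_2\le B$, where $B\ge1$.

Let $\Theta$ be the unit ball of $\mathbb R^{d_2}$, and let $d=d_1+d_2$.

**Nuisance functions.** For $\sigma,\pi\in\Pi$, define
$$d^q_{\sigma,\pi}=\gamma P[Q_\sigma(\cdot,\pi)-Q_\sigma(\cdot,\sigma)],\qquad d^\rho_{\sigma,\pi}=\gamma\nu_\sigma(P_\pi-P_\sigma). \tag{2}$$
These are the derivatives of $Q_\sigma$ and $\nu_\sigma$ when the policy moves toward $\pi$ for one step: the next step for $Q_\sigma$, and the preceding step for $\nu_\sigma$. They are the source terms that appear when (1) is differentiated.

For $\psi\in\Psi$ and a distribution $\lambda$ on $\mathcal S$, let $E_{\psi,\lambda}=\{(\psi^\top u)\lambda:u\in\mathbb R^{d_1}\}$. Writing $\mathrm{dist}$ for $\ell_1$ distance, define
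$$\epsilon_\rho=\inf_{\psi,\lambda}\max_{\pi\in\Pi}\mathrm{dist}(\nu_\pi,E_{\psi,\lambda}),\qquad \epsilon_{d_\rho}=\inf_{\psi,\lambda}\max_{\sigma,\pi\in\Pi}\mathrm{dist}(d^\rho_{\sigma,\pi},E_{\psi,\lambda}),$$
$$\epsilon_q=\max_{\pi\in\Pi}\min_{\theta\in\Theta}\|Q_\pi-\phi^\top\theta\|_\infty,\qquad \epsilon_{d_q}(\sigma)=\max_{\pi\in\Pi}\min_{\theta\in\Theta}\|d^q_{\sigma,\pi}-\phi^\top\theta\|_\infty .$$
We write $\epsilon_{d_q}$ for $\epsilon_{d_q}(\sigma)$ at a maximizer $\sigma$ of $J$ over $\Pi$.

If $\rho_\pi=\nu_\pi/\lambda$ exists, the distance in $\epsilon_\rho$ equals $\min_u\mathbb E_\lambda|\rho_\pi-\psi^\top u|$. The reference distribution $\lambda$ appears only in the analysis. The learner neither knows it nor samples from it.

These errors are analogues of those in Xu et al. (2021), with three differences. They are best-in-class errors. They use the dual norms $(\ell_1,\ell_\infty)$, since no data distribution is available to define an $L^2$ norm. Finally, our derivatives are one-step derivatives along the directions $\pi-\sigma$, whereas theirs are full gradients in a policy parameter.

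## 3 DR-OAC: Estimator and Algorithm

Fix any anchor policy $\pi_0\in\Pi$, and put $\chi_\pi=\nu_\pi-\nu_{\pi_0}$. The basic algorithm takes a *mode*, either $\rho$ or $d^\rho$, and two error levels $\alpha\in(0,2]$ and $\beta\in(0,2H]$. Call this input **valid for $\sigma$** if $\beta\ge\epsilon_{d_q}(\sigma)$ and
$$\alpha>2\epsilon_\rho\ \text{ in mode }\rho,\qquad \alpha>\epsilon_{d_\rho}\ \text{ in mode }d^\rho .$$
A grid search will remove the need to know a valid input. Throughout, $\kappa=2H\beta$.

### 3.1 Doubly Robust Value Estimator

We first build a value model from the derivative features. For $\theta\in\Theta$, let $q_\theta$ be the value function of the anchor under the reward $r-\phi^\top\theta$:
$$q_\theta=r-\phi^\top\theta+\gamma P[q_\theta(\cdot,\pi_0)]. \tag{3}$$
The learner cannot evaluate $q_\theta$, but one anchor rollout estimates it without bias for all $\theta$ at once. Its Bellman residual under $\pi$ is affine in $\theta$:
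$$R_{\pi,\theta}:=r+\gamma P[q_\theta(\cdot,\pi)]-q_\theta=\phi^\top\theta+\gamma P[q_\theta(\cdot,\pi)-q_\theta(\cdot,\pi_0)]. \tag{4}$$

We then add a correction of small amplitude, built from the ratio features. With $\mathrm{sign}(0)=0$, let
$$\mathcal G=\{\mathrm{sign}(\psi^\top u):\psi\in\Psi,\ u\in\mathbb R^{d_1}\}.$$
A **hypothesis** is a triple $h=(\pi,\theta,c)$ with $\pi\in\Pi$, $\theta\in\Theta$ and $c\in H\kappa\cdot\mathrm{conv}(\mathcal G)$. Its state value and Bellman residual are
$$V_h=q_\theta(\cdot,\pi)+c,\qquad \delta_h=r(\cdot,\pi)+\gamma P_\pi V_h-V_h=R_{\pi,\theta}(\cdot,\pi)+\gamma P_\pi c-c .$$

Data from a policy $\pi'$ give the doubly robust value functional (cf. Tang et al., 2020)
$$F_{\pi'}(h):=(1-\gamma)\langle\mu_0,V_h\rangle+\langle\nu_{\pi'},\delta_h\rangle=\langle\nu_{\pi'},r(\cdot,\pi)\rangle+\langle d^\rho_{\pi',\pi},V_h\rangle . \tag{5}$$
The second equality follows from (1). In particular,
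$$F_\pi(h)=J(\pi),\qquad F_{\pi'}(h)-F_{\pi_0}(h)=\langle\chi_{\pi'},\delta_h\rangle. \tag{6}$$

**Theorem 1.** *If the input is valid for $\sigma$, there is a hypothesis $h^*=(\sigma,\theta^*,c^*)$ with the following properties.*

*(a) $\|R_{\sigma,\theta^*}\|_\infty\le\kappa$. Moreover, for every $\pi\in\Pi$ there is $\vartheta_\pi\in\Theta$ with $\|R_{\pi,\theta^*}-\phi^\top\vartheta_\pi\|_\infty\le\kappa$.*

*(b) For every $\pi\in\Pi$, $\ |F_\pi(h^*)-F_{\pi_0}(h^*)|\le2H\kappa\alpha=4H^2\alpha\beta$.*

Since $F_\sigma(h^*)=J(\sigma)$, the hypothesis $h^*$ evaluates $\sigma$ with bias at most $8H^2\alpha\beta$ on data from any policy in $\Pi$. The critics below exclude misleading hypotheses without ever excluding $h^*$.

### 3.2 Construction of the Critics

**Sampling.** A *batch* for $\pi'$ consists of $n$ independent episodes. In each, draw independent $N,N'$ with $\Pr(N=t)=\Pr(N'=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and proceed as follows.

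1. Follow $\pi'$ for $N$ steps, reaching $s\sim\nu_{\pi'}$.
2. Play a uniform action $a$, and observe the reward $\hat r$ and next state $s'$.
3. Play a uniform action $a'$, and then follow $\pi_0$.
4. Record the reward $\tilde r$ and feature $\tilde\phi$ that occur $N'$ steps after $(s',a')$.

Set $z=H(\tilde r,-\tilde\phi)$ and $\bar\theta=(1,\theta)$. Then $\mathbb E[z^\top\bar\theta\mid s',a']=q_\theta(s',a')$.

For a signed measure $\xi$ on $\mathcal S\times\mathcal A$, define $x(\xi)\in\mathbb R^{d_2}$ and $y(\xi,\pi)\in\mathbb R^{d_2+1}$ by
$$x(\xi)=\langle\xi,\phi\rangle,\qquad y(\xi,\pi)^\top\bar\theta=\langle\xi,R_{\pi,\theta}\rangle\quad\text{for all }\theta .$$
With $w_\pi=A\pi(a|s)$ and $w'_\pi=A\pi(a'|s')$, each episode gives the following unbiased estimates.

| Quantity | Estimate |
|---|---|
| $\langle\nu_{\pi'},g\rangle$ and $\langle\nu_{\pi'}P_{\pi_0},g\rangle$ | $g(s)$ and $w_{\pi_0}g(s')$ |
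| $F_{\pi'}(\pi,\theta,c)$ | $w_\pi\hat r+\gamma(w_\pi-w_{\pi'})\big(c(s')+w'_\pi z^\top\bar\theta\big)$ |
| $x(\nu_{\pi'}\otimes\pi'')$ | $w_{\pi''}\phi(s,a)$ |
| $y(\nu_{\pi'}\otimes\pi'',\pi)$ | $w_{\pi''}\big((0,\phi(s,a))+\gamma(w'_\pi-w'_{\pi_0})z\big)$ |

Every signed measure below is stored as a linear combination of such batch measures. A hat denotes the same combination of batch averages.

Critic $i$ keeps a list $\mathcal L_i$ of capacity $M_i=\tilde O(d)$. Let $K_i=1+\sqrt{M_i}$, and let $\eta\in(0,1]$ be a statistical tolerance. Appendix B specifies $M_i$ and $n$. Each critic examines the actor's current policy $\pi$, and all coefficient vectors below have Euclidean norm at most one.

**Critic I: Occupancies.** The list $\mathcal L_1$ holds policies $\pi_j$ with their batches. Let $\Lambda=I$ in mode $\rho$ and $\Lambda=I-\gamma P_{\pi_0}$ in mode $d^\rho$. The critic passes if some $(a_j)$ satisfies
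$$\max_{g\in\mathcal G}\big|\widehat{\langle\Delta\Lambda,g\rangle}\big|\le K_1\alpha+2\eta,\qquad\text{where }\Delta=\chi_\pi-\sum_ja_j\chi_{\pi_j}.$$
Otherwise it appends $\pi$. We will show that a pass certifies
$$\|\Delta\|_1\le\omega:=3H(K_1\alpha+\eta).$$
Stopping here would give an error of order $\alpha$, because an optimistic residual can be large. The other two critics supply the factor $\beta$.

**Critic II: Features of the remainder.** The list $\mathcal L_2$ holds earlier remainders $\xi_j$. Put $\xi=\Delta\otimes\pi$. The critic passes if some $(b_j)$ satisfies
$$\|\hat x(\zeta)\|_2\le\eta,\qquad\text{where }\zeta=\xi-\sum_jb_j\xi_j .$$
Otherwise it appends $\xi$.

**Critic III: Constraints on the parameter.** The measure $\zeta$ has mass of order $\alpha$ and is almost orthogonal to $\phi$. By Theorem 1(a), $\langle\zeta,R_{\pi,\theta^*}\rangle$ is then of order $\alpha\beta$, even when $\pi\ne\sigma$. This is an observable linear constraint on $\theta^*$. The list $\mathcal L_3$ holds the vectors $\hat y_j$ of earlier constraints. The critic passes if some $(e_j)$ satisfies
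$$\Big\|\hat y(\zeta,\pi)-\sum_je_j\hat y_j\Big\|_2\le\eta .$$
Otherwise it appends $\hat y(\zeta,\pi)$.

**Actor.** The actor maximizes $\hat F_{\pi_0}(h)$ over hypotheses $h=(\pi,\theta,c)$ subject to
$$
\begin{aligned}
|\hat F_{\pi_j}(h)-\hat F_{\pi_0}(h)|&\le\tau_1:=2H\kappa\alpha+\eta &&\text{for }\pi_j\in\mathcal L_1,\\
|\hat y(\xi_j,\pi)^\top\bar\theta|&\le\tau_2:=\kappa\omega+2\eta &&\text{for }\xi_j\in\mathcal L_2,\\
|\hat y_j^\top\bar\theta|&\le\tau_3:=K_2\kappa\omega+4\eta &&\text{for }\hat y_j\in\mathcal L_3 .
\end{aligned}\tag{7}
$$
Apart from statistical terms, each tolerance is a multiple of $\alpha\beta$.

> **Algorithm 1** (input: mode, $\alpha$, $\beta$, $\eta$)
>
> **Initialize:** Collect a batch for $\pi_0$, and start with empty lists.
>
> **Repeat:**
> 1. **Actor:** Choose $h=(\pi,\theta,c)$ maximizing $\hat F_{\pi_0}$ subject to (7). Collect a batch for $\pi$.
> 2. **Critics:** Run Critics I, II and III in order. At the first failure, append to that critic's list and begin the next round.
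> 3. If all three pass, **output** $\pi$.
>
> If (7) is infeasible or a list would exceed its capacity, abort and output $\pi_0$.

**DR-OAC.** Run Algorithm 1 in both modes for every $\alpha\in\{2,1,\frac12,\dots\}$ and $\beta\in\{2H,H,\frac H2,\dots\}$. Each grid ends at its first value that is at most $\eta$. Estimate the values of the resulting policies by Monte Carlo, and output the best one.

## 4 Analysis of DR-OAC

### 4.1 Global Convergence

The notation $\tilde O$ hides logarithmic factors. In the gap, these involve only $A,B,H,d$ and $1/\epsilon$.

**Theorem 2 (Global convergence).** *Let $\epsilon,\delta\in(0,1)$. With the parameters of Appendices B and C, DR-OAC uses*
$$\tilde O\!\left(\frac{A^4B^2H^{14}d^6\,\big(d+\log(|\Pi||\Psi|/\delta)\big)}{\epsilon^2}\right)$$
*episodes, each of expected length $O(H)$. With probability at least $1-\delta$, its output $\hat\pi\in\Pi$ satisfies, for every $\sigma\in\Pi$,*
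$$J(\sigma)-J(\hat\pi)\le\epsilon+\tilde O\big(H^2\sqrt{d_1}\,(H+d_2)\big)\cdot\min\{\epsilon_\rho,\epsilon_{d_\rho}\}\cdot\epsilon_{d_q}(\sigma).$$

The theorem makes no structural assumption on the MDP, and the derivative of the value function is needed only at the comparator. Each run of Algorithm 1 collects only $\tilde O(d)$ batches. We have not optimized the polynomial factors. Two examples show what the bound adds.

*Low-rank action effects.* Suppose that
$$P(s'|s,a)=P_0(s'|s)+\lambda(s')\psi(s')^\top f(s,a)$$
for some $\psi\in\Psi$, with $P_0$, $\lambda$, $f$ and the rewards unknown. Then $\epsilon_{d_\rho}=0$, so the best policy in $\Pi$ is learnable to any accuracy. The uncontrolled part $P_0$ may have full rank. The density-feature model of Huang et al. (2023) corresponds to $P_0=0$ and known $\lambda$.

*Approximately linear values.* Consider a layered MDP in which all policies have value functions within $\varepsilon$ of linear, as in Weisz et al. (2023). On one layer, $d^q_{\sigma,\pi}=Q_{\sigma'}-Q_\sigma$, where $\sigma'$ follows $\pi$ on the next layer and $\sigma$ elsewhere. Stacking and rescaling the layer features therefore gives $\epsilon_{d_q}\le2\varepsilon$. Theorem 2 multiplies the resulting floor by the error of whatever ratio model is available.

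### 4.2 Optimality of the Product

**Theorem 3 (Lower bound).** *Let $p\ge2$ be an integer and $\alpha,\beta\in(0,1]$. There is a family of MDPs, sharing $\Pi$, $\phi$ and $\Psi$, with*
$$A=p+1,\quad H=p(p+1),\quad|\Pi|=2^p,\quad|\Psi|=d_1=1,\quad d_2=(p+1)^2+1,\quad B=p+2,$$
*such that every member satisfies*
$$\epsilon_q=0,\qquad\epsilon_\rho\le\alpha,\qquad\epsilon_{d_\rho}\le2\alpha,\qquad\max_{\sigma\in\Pi}\epsilon_{d_q}(\sigma)\le2\beta .$$
*For any learner that uses at most $e^{p/8}/(8(p+2))-2$ episodes, some member has*
$$\max_{\sigma\in\Pi}J(\sigma)-\mathbb E[J(\hat\pi)]\ge\frac{\alpha\beta}{32H}.$$
*This holds even if $\hat\pi$ may be history dependent and lie outside $\Pi$.*

Given any four error budgets in $[0,1]$, take $2\alpha$ to be the smaller ratio-side budget and $2\beta$ to be the budget for $d^q$. Theorems 2 and 3 then identify
$$\min\{\epsilon_\rho,\epsilon_{d_\rho}\}\cdot\epsilon_{d_q}$$
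as the worst-case floor for polynomial-sample learning, up to logarithms and factors polynomial in $d$ and $H$. The budget for $\epsilon_q$ plays no role.

## 5 Conclusion

Double robustness of the optimality gap does not require a covering dataset. Under exploration, the achievable floor is the error of the value derivative times the smaller of the two ratio-side errors. Two questions remain open. The first is the exact dependence on dimension and horizon. The second is whether the actor's global search can be replaced by gradient steps or a standard optimization oracle.

---

# Supplementary Materials

When the input is valid, we fix a space $E=E_{\psi,\lambda}$ that witnesses its validity. Thus, for all $\pi,\pi'\in\Pi$,
$$\mathrm{dist}(\chi_\pi,E)\le\alpha\ \text{ in mode }\rho,\qquad\mathrm{dist}(d^\rho_{\pi',\pi},E)\le\alpha\ \text{ in mode }d^\rho. \tag{8}$$

## A Proof of Theorem 1

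The first lemma solves a projected Bellman equation without inverting a matrix.

**Lemma 1.** *Let $\gamma'\in[0,1)$ and $\|f\|_\infty\le(1-\gamma')C$. There is $c\in C\cdot\mathrm{conv}(\mathcal G)$ such that $\langle v,f+\gamma'P_\sigma c-c\rangle=0$ for all $v\in E$.*

*Proof.* As $c$ ranges over $C\cdot\mathrm{conv}(\mathcal G)$, the vectors
$$\sum_s\lambda(s)\psi(s)\,(f+\gamma'P_\sigma c-c)(s)$$
form a compact convex subset of $\mathbb R^{d_1}$. If this set misses the origin, some $u$ has positive inner product with all its elements. Take $v=(\psi^\top u)\lambda$ and $c=C\,\mathrm{sign}(\psi^\top u)$. Then $\langle v,c\rangle=C\|v\|_1$, so that inner product equals
$$\langle v,f+\gamma'P_\sigma c-c\rangle\le\|v\|_1\big((1-\gamma')C+\gamma'C-C\big)=0,$$
a contradiction. ∎

**Part (a).** For each $\pi$, choose $\vartheta_\pi\in\Theta$ with $\|d^q_{\sigma,\pi}-\phi^\top\vartheta_\pi\|_\infty\le\beta$. Set $\theta^*=\vartheta_{\pi_0}$. By (1) and (2),
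$$r+\gamma P[Q_\sigma(\cdot,\pi)]-Q_\sigma=d^q_{\sigma,\pi}. \tag{9}$$
For $\pi=\pi_0$, this says that $Q_\sigma$ is the value function of $\pi_0$ under the reward $r-d^q_{\sigma,\pi_0}$. Comparing with (3) gives
$$\|q_{\theta^*}-Q_\sigma\|_\infty\le H\beta. \tag{10}$$
Subtracting (9) from (4) now gives $\|R_{\pi,\theta^*}-d^q_{\sigma,\pi}\|_\infty\le(1+\gamma)H\beta$. Both claims follow, because $d^q_{\sigma,\sigma}=0$ and $(1+\gamma)H+1=2H$.

**Part (b), mode $\rho$.** Apply Lemma 1 with $\gamma'=\gamma$, $C=H\kappa$ and $f=R_{\sigma,\theta^*}(\cdot,\sigma)$ to obtain $c^*$. Then $\delta_{h^*}$ is orthogonal to $E$, and
$$\|\delta_{h^*}\|_\infty\le\kappa+(1+\gamma)H\kappa=2H\kappa .$$
By (6) and (8), $|F_\pi(h^*)-F_{\pi_0}(h^*)|=|\langle\chi_\pi,\delta_{h^*}\rangle|\le2H\kappa\alpha$.

**Part (b), mode $d^\rho$.** Let $V_\sigma=Q_\sigma(\cdot,\sigma)$ and $f=V_\sigma-q_{\theta^*}(\cdot,\sigma)$. By (10), $\|f\|_\infty\le\kappa/2$. Apply Lemma 1 with $\gamma'=0$ and $C=\kappa/2$ to obtain $c^*$. Since $0\in\mathcal G$, we have $c^*\in H\kappa\cdot\mathrm{conv}(\mathcal G)$.

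The function $V_{h^*}-V_\sigma=c^*-f$ is orthogonal to $E$ and has sup norm at most $\kappa$. The two expressions in (5) agree for any state function, and they equal $J(\sigma)$ for $V_\sigma$, whose residual is zero. Therefore, by (8),
$$|F_\pi(h^*)-J(\sigma)|=|\langle d^\rho_{\pi,\sigma},V_{h^*}-V_\sigma\rangle|\le\kappa\alpha\qquad\text{for all }\pi\in\Pi .$$
The triangle inequality gives the bound $2\kappa\alpha\le2H\kappa\alpha$. ∎

## B Supporting Lemmas for Theorem 2

Let $M(k,t)$ be the largest integer $m\ge0$ with $2^m\le(1+mt^2)^k$. Then $M(k,t)=O(k\log(2+kt))$.

**Lemma 2.** *Let $v_1,\dots,v_m$ have norm at most $R$ in a normed space of dimension at most $k$. Suppose that $\|v_i-\sum_{j<i}a_jv_j\|>\eta$ for every $i$ and every $\|a\|_2\le1$. Then $m\le M(k,R/\eta)$.*

*Proof.* We may assume that the dimension is $k$. By John's theorem, there are coordinates in which $\|v\|\le\|v\|_2\le\sqrt k\|v\|$. Let $\Sigma_i=\eta^2I+\sum_{j\le i}v_jv_j^\top$.

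Suppose that $v_i^\top\Sigma_{i-1}^{-1}v_i\le1$. Put $u=\eta\Sigma_{i-1}^{-1}v_i$ and $a_j=v_j^\top\Sigma_{i-1}^{-1}v_i$ for $j<i$. Then
$$v_i=\eta u+\sum_{j<i}a_jv_j,\qquad\|u\|_2^2+\|a\|_2^2=v_i^\top\Sigma_{i-1}^{-1}v_i\le1,$$
which contradicts the hypothesis. Hence $\det\Sigma_i\ge2\det\Sigma_{i-1}$ for every $i$. The AM–GM inequality for the eigenvalues of $\Sigma_m$ gives $2^m\le(1+mR^2/\eta^2)^k$. ∎

We have $\|z\|_2\le2HB$, $|z^\top\bar\theta|\le2HB$ and $\|c\|_\infty\le4H^3$. Every estimate in the table of Section 3.2 therefore has magnitude at most $L=7A^2H^3B$. Define, in order,
$$M_1=M(d_1,4/\eta),\qquad M_2=M(d_2,2K_1L/\eta),\qquad M_3=M(d_2+1,2K_1K_2L/\eta),$$
and put $\eta_0=\eta/(2K_1K_2)$. Each round either appends to a list or ends the run. Thus any run, valid or not, collects at most $M_1+M_2+M_3+2$ batches.

**Lemma 3.** *For a suitable*
$$n=\tilde O\big(L^2\eta_0^{-2}(d+\log(|\Pi||\Psi|/\delta))\big),$$
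*the following event $\mathcal E$ has probability at least $1-\delta/2$ in a given run. Every batch average in the table is within $\eta_0$ of its mean, uniformly over policies in $\Pi$, hypotheses, and $g\in\mathcal G$. Vector errors are measured in Euclidean norm, and the same bound holds for the estimate of $\langle\nu_{\pi'}\Lambda,g\rangle$.*

*On $\mathcal E$, every combined estimate formed by the algorithm has error at most $\eta$.*

*Proof.* Conditionally on the past, the episodes of a batch are i.i.d. There are at most $|\Pi|^2$ choices for the remaining policies in an estimate. For each choice, the estimate is a sum of at most three terms of magnitude $O(L)$. Each term is a fixed scalar or vector, is linear in $\bar\theta$, or is linear in $c$ or $g$.

For the first two types, apply Hoeffding's inequality on a $1/2$-net of the unit sphere. Such a net needs at most $5^{d_2+1}$ points.

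For the last type, linearity reduces the supremum over $\mathrm{conv}(\mathcal G)$ to a supremum over $\mathcal G$. For fixed $\psi$, each $g$ is a difference of two indicators of homogeneous halfspaces in $\mathbb R^{d_1}$. By Sauer's lemma, $\mathcal G$ has at most $|\Psi|(2n+1)^{2d_1}$ restrictions to the $2n$ sampled states. Symmetrization, the finite-class Rademacher bound and McDiarmid's inequality then give, with probability $1-\delta'$, a deviation of
$$O\Big(L\sqrt{\big(d_1\log(2n+1)+\log(2|\Psi|/\delta')\big)/n}\Big).$$
A union bound over policies and batches proves the first claim.

A coefficient vector of Critic $i$ has $\ell_1$ norm at most $\sqrt{M_i}$, and each $\chi_\pi$ involves two batches. Thus $\Delta$ and $\xi$ have total coefficient weight at most $2K_1$, and $\zeta$ has weight at most $2K_1K_2$. The second claim follows from the triangle inequality, even though the coefficients depend on the data. ∎

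**Lemma 4.** *Suppose that the input is valid and $\mathcal E$ holds. Then no list would ever exceed its capacity. Whenever Critic I passes, $\|\xi\|_1=\|\Delta\|_1\le\omega$. Whenever Critic II also passes, $\|\zeta\|_1\le K_2\omega$ and $\|x(\zeta)\|_2\le2\eta$.*

*Proof.* By (1),
$$\chi_\pi(I-\gamma P_{\pi_0})=\gamma\nu_\pi(P_\pi-P_{\pi_0})=-d^\rho_{\pi,\pi_0}.$$
In both modes, (8) therefore provides $v_\pi\in E$ with $\|\chi_\pi\Lambda-v_\pi\|_1\le\alpha$. Since $\|\chi_\pi\Lambda\|_1\le2$, we have $\|v_\pi\|_1\le4$. For any admissible $(a_j)$, the element $v=v_\pi-\sum_ja_jv_{\pi_j}$ of $E$ satisfies
$$\|\Delta\Lambda-v\|_1\le K_1\alpha. \tag{11}$$

*Capacities.* If Critic I fails, then $\|\Delta\Lambda\|_1>K_1\alpha+\eta$ for every admissible $(a_j)$. By (11), $\|v\|_1>\eta$ for all of them. Lemma 2, applied in $E$, shows that $\mathcal L_1$ has length at most $M_1$ after the new entry is appended. For the other two lists, apply Lemma 2 directly to the vectors $\hat x(\xi_j)$ and $\hat y_j$. Their norms are at most $2K_1L$ and $2K_1K_2L$, respectively.

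*Small remainders.* Suppose that Critic I passes. Write $v=(\psi^\top u)\lambda$ and take $g=\mathrm{sign}(\psi^\top u)\in\mathcal G$. Using (11) twice,
$$\|\Delta\Lambda\|_1\le\langle v,g\rangle+K_1\alpha\le\langle\Delta\Lambda,g\rangle+2K_1\alpha\le3K_1\alpha+3\eta .$$
The operator $\Lambda^{-1}$ is either $I$ or $\sum_t(\gamma P_{\pi_0})^t$, so it expands the $\ell_1$ norm of a measure by at most $H$. Hence $\|\Delta\|_1\le\omega$.

Every $\xi_j\in\mathcal L_2$ was formed after Critic I passed, so $\|\zeta\|_1\le(1+\sqrt{M_2})\omega$. If Critic II passes, then $\|x(\zeta)\|_2\le\|\hat x(\zeta)\|_2+\eta\le2\eta$. ∎

**Lemma 5.** *Suppose that the input is valid for $\sigma$ and $\mathcal E$ holds. Then the hypothesis $h^*$ of Theorem 1 satisfies (7) in every round.*

*Proof.* The first constraint follows from Theorem 1(b) and Lemma 3. In the other two, estimation contributes at most $2\eta$, because $\|\bar\theta^*\|_2\le2$.

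For $\xi_j\in\mathcal L_2$, Theorem 1(a) and Lemma 4 give $|\langle\xi_j,R_{\sigma,\theta^*}\rangle|\le\kappa\omega$. This proves the second constraint.

An entry of $\mathcal L_3$ has the form $\hat y(\zeta,\pi)$ for some earlier $\zeta$ and $\pi$. The same two results give
$$|\langle\zeta,R_{\pi,\theta^*}\rangle|\le|x(\zeta)^\top\vartheta_\pi|+\kappa\|\zeta\|_1\le2\eta+K_2\kappa\omega .$$
This proves the third. ∎

## C Proof of Theorem 2

**Step 1: One valid run.** Suppose that the input is valid for $\sigma$ and that $\mathcal E$ holds. By Lemmas 4 and 5, the run does not abort. It therefore ends with a hypothesis $h=(\pi,\theta,c)$ for which all three critics pass.

Since $h^*$ is feasible and $h$ maximizes $\hat F_{\pi_0}$,
$$F_{\pi_0}(h)\ge F_{\pi_0}(h^*)-2\eta_0\ge J(\sigma)-\tau_1 .$$
The last step uses $2\eta_0\le\eta$, Theorem 1(b), and $F_\sigma(h^*)=J(\sigma)$. By (6), $J(\pi)=F_{\pi_0}(h)+\langle\chi_\pi,\delta_h\rangle$. Hence
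$$J(\sigma)-J(\pi)\le\tau_1+|\langle\chi_\pi,\delta_h\rangle|. \tag{12}$$

The definitions of $\Delta$, $\xi$ and $\zeta$ give the exact decomposition
$$\langle\chi_\pi,\delta_h\rangle=\sum_ja_j\langle\chi_{\pi_j},\delta_h\rangle+\langle\Delta,\gamma P_\pi c-c\rangle+\sum_jb_j\langle\xi_j,R_{\pi,\theta}\rangle+\langle\zeta,R_{\pi,\theta}\rangle .$$
We bound the absolute values of the four terms in order.

1. By (6) and the first constraint in (7), the first is at most $\sqrt{M_1}(\tau_1+\eta)$.
2. By Lemma 4 and $\|c\|_\infty\le H\kappa$, the second is at most $2H\kappa\omega$.
3. By the second constraint, the third is at most $\sqrt{M_2}(\tau_2+2\eta)$.
4. Since Critic III passes, $\|y(\zeta,\pi)-\sum_je_j\hat y_j\|_2\le2\eta$. By the third constraint, the fourth is at most $\sqrt{M_3}\,\tau_3+4\eta\le K_3\tau_3$.

Substitute these bounds into (12). Using $2K_1H\kappa\alpha\le H\kappa\omega$, we obtain
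$$
\begin{aligned}
J(\sigma)-J(\pi)&\le K_1(\tau_1+\eta)+2H\kappa\omega+K_2(\tau_2+2\eta)+K_3\tau_3\\
&\le3(H+K_2K_3)\,\kappa\omega+4(K_1+K_2+K_3)\,\eta .
\end{aligned}
$$
Let $\Gamma=18H^2K_1(H+K_2K_3)$. Since $\kappa\omega=6H^2\beta(K_1\alpha+\eta)$ and $\beta\le2H$,
$$J(\sigma)-J(\pi)\le\Gamma\alpha\beta+3H\Gamma\eta. \tag{13}$$
Here $\Gamma=\tilde O(H^2\sqrt{d_1}(H+d_2))$, and $\Gamma$ does not depend on the mode, $\alpha$ or $\beta$.

**Step 2: Unknown errors.** Let $\eta$ be the largest power of $1/2$ with $12H\Gamma\eta\le\epsilon/2$. Because $\Gamma$ is polylogarithmic in $1/\eta$, this value exists and satisfies
$$1/\eta=\tilde O\big(H^3\sqrt{d_1}(H+d_2)/\epsilon\big).$$

Put $\epsilon_*=\min\{2\epsilon_\rho,\epsilon_{d_\rho}\}$. Let $\sigma$ maximize $J(\sigma)-4\Gamma\epsilon_*\epsilon_{d_q}(\sigma)$ over $\Pi$. This choice is deterministic.

The zero approximation shows that $\epsilon_*\le2\gamma<2$ and $\epsilon_{d_q}(\sigma)<2H$. The grid therefore contains an input that is valid for $\sigma$ and has
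$$\alpha\le2\epsilon_*+\eta,\qquad\beta\le2\epsilon_{d_q}(\sigma)+\eta .$$
For this input, $\alpha\beta\le4\epsilon_*\epsilon_{d_q}(\sigma)+9H\eta$. By (13), with probability at least $1-\delta/2$ its run returns a policy of value at least
$$J(\sigma)-4\Gamma\epsilon_*\epsilon_{d_q}(\sigma)-\epsilon/2 .$$

There are $m=O(\log^2(2H/\eta))$ candidates. The reward at a geometric time is an unbiased estimate of $J$ and lies in $[-1,1]$. Hence $O(\epsilon^{-2}\log(m/\delta))$ episodes per candidate estimate all values within $\epsilon/4$, with probability at least $1-\delta/2$. Selecting the best estimate loses at most $\epsilon/2$. The gap bound for all comparators now follows from the choice of $\sigma$ and from $\epsilon_*\le2\min\{\epsilon_\rho,\epsilon_{d_\rho}\}$.

**Step 3: Sample size.** All runs together collect $\tilde O(d)$ batches. We have $L^2=O(A^4H^6B^2)$ and $\eta_0^{-2}=\tilde O(H^8d^5/\epsilon^2)$. Lemma 3 gives the stated number of episodes. ∎

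## D Proof of Theorem 3

We use a simplified form of the hypercube game of Weisz et al. (2022). We append a parity check, which makes the value function of every incorrect policy linear as well. Let $H=p(p+1)$ and $\gamma=1-1/H$.

**The game.** A *position* is a legal sequence of moves from $\mathcal A=\{0,1,\dots,p\}$. It determines a time $t$ (its length), a base $w\in\{\pm1\}^p$, a set $U\subseteq[p]$, and a stake $\ell\in[0,1]$. Initially $t=0$, $w=\mathbf 1$, $U=\emptyset$ and $\ell=1$. The legal moves are as follows.

- A move $i\in[p]\setminus U$ adds $i$ to $U$.
- The move $0$ is legal when $|U|\ge p/4$, and it closes the round. It flips $w$ on $U$, multiplies $\ell$ by $1-|U|/p$, and empties $U$.

An illegal action is read as the smallest legal move. A position is *final* once $p$ rounds have closed. Every position has $t\le H$, and every final position has $\ell\le(3/4)^p$.

For a hidden vector $v\in\{\pm1\}^p$ and a position $s$, let
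$$D=\{i:w_i\ne v_i\},\quad e=|U\setminus D|,\quad f=|U\cup D|,\quad\Phi_v(s)=\ell\Big(1-\frac ep\Big)\Big(1-\frac fp\Big).$$
Call $s$ *near* if $|D|<p/4$.

**The MDP $\mathcal M_v$.** The states are the non-final positions, an absorbing state $\bot$, and payment states $(t,X,z)$ with $t\le H$, $X\subseteq[p]$ and $z\in\{-1,0,1\}$. The initial state is the empty position with probability $\alpha$, and $\bot$ otherwise. Write $v_X=\prod_{i\in X}v_i$.

Suppose that an action extends the position $s$ to $s^+$. If $s^+$ is final, or if $s$ or $s^+$ is near, the next state is $(t(s)+1,X,z)$. Here $X$ is uniform. Using an independent coin, $z=v_X$ with probability $\Phi_v(s^+)$, and $z=0$ otherwise. In all other cases the next state is $s^+$.

At $(t,X,z)$, action $0$ earns $\beta\gamma^{H-t}z$, and every other action earns its negative. The process then moves to $\bot$. All other rewards are zero, so the reward function does not depend on $v$.

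**The policy class.** For $u\in\{\pm1\}^p$, the policy $\pi_u$ plays the smallest $i\notin U$ with $w_i\ne u_i$, and plays $0$ if there is none. At a payment state it plays $0$ if $u_X=1$, and $1$ otherwise. Let $\Pi=\{\pi_u\}$.

**Step 1: All value functions are linear.** At payment states and at $\bot$, every policy has $Q=r$. If $u\ne v$, then $\mathbb E_X[u_Xv_X]=0$, so $Q_{\pi_u}=0$ at all positions.

For $u=v$, we first show that the move of $\pi_v$ preserves $\Phi_v$ at any position that is neither near nor final.

- If $D\not\subseteq U$, the move adds an element of $D\setminus U$ to $U$. This leaves $e$ and $f$ unchanged.
- If $D\subseteq U$, closing is legal and $|U|=f$. The new stake is $\ell(1-f/p)$, and the new values of $(e,f)$ are $(0,e)$.

Backward induction on $t$ now gives, at every position and for every action,
$$Q_{\pi_v}(s,a)=\beta\gamma^{H-t(s)}\Phi_v(s^+). \tag{14}$$
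Indeed, (14) is immediate if the action leads to a payment state. Otherwise $s^+$ is neither near nor final, and the preservation property applies there.

Since $\mathbf 1\{i\in D\}=(1-w_iv_i)/2$, both $1-e/p$ and $1-f/p$ are linear in $\bar v=(1,v)$. They take values in $[0,1]$ on the cube, so Parseval's identity bounds the norms of their coefficient vectors by one. Hence
$$\Phi_v(s)=b(s)^\top(\bar v\otimes\bar v),\qquad\|b(s)\|_2\le1,$$
where $b(s)$ does not depend on $v$. Define
$$\phi(s,a)=(p+2)\big(r(s,a),\ \beta\gamma^{H-t(s)}b(s^+)\big),$$
with the second block equal to zero outside positions. At most one block is nonzero, so $\|\phi\|_2\le p+2$. The parameter $(1,\bar v\otimes\bar v)/(p+2)$ represents $Q_{\pi_v}$, and $(1,0)/(p+2)$ represents every other $Q_{\pi_u}$. Both lie in $\Theta$, so $\epsilon_q=0$.

**Step 2: The other errors.** All values are bounded by $\beta$ in magnitude. Taking $\theta=0$ gives $\epsilon_{d_q}(\sigma)\le2\beta$.

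Take $\psi\equiv1$ and let $\lambda$ be the point mass at $\bot$. Every occupancy has mass at most $\alpha$ outside $\bot$, so $\epsilon_\rho\le\alpha$. Actions have no effect at $\bot$, so $\|d^\rho_{\sigma,\pi}\|_1\le2\alpha$ and $\epsilon_{d_\rho}\le2\alpha$.

**Step 3: The hidden vector cannot be found.** Let $\mathcal M_\emptyset$ be the same MDP with no near positions and with $z=0$ always. Run the learner in $\mathcal M_\emptyset$ for its $n$ episodes. Then run its output for one further episode from the empty position. Draw $v$ uniformly and independently of these runs.

Each episode contains at most $p+1$ bases. By Hoeffding's inequality, each base is near with probability at most $e^{-p/8}$. Couple the runs in $\mathcal M_v$ and $\mathcal M_\emptyset$ using the same randomness. If no base is near, they can first differ only when a payment coin succeeds at a final position. This has probability at most $(3/4)^p\le e^{-p/8}$ per episode. The runs therefore differ with probability at most $(n+1)(p+2)e^{-p/8}$.

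An episode's discounted return is $\pm\beta\gamma^Hz$, and $z=0$ when the runs agree. With $C=\alpha\beta\gamma^H/H$, it follows that
$$\mathbb E[J(\hat\pi)]\le C(n+1)(p+2)e^{-p/8},$$
where the expectation includes $v$.

On the other hand, $J(\pi_v)\ge0$ always. If the empty position is not near, (14) and the preservation property give $J(\pi_v)=C(1-|D|/p)$, with $D$ computed at $w=\mathbf 1$. We have $p/4\le|D|\le3p/4$ with probability at least $1-2e^{-p/8}$. Hence, by the assumed bound on $n$,
$$\mathbb E[J(\pi_v)-J(\hat\pi)]\ge C\Big(\frac14-(n+2)(p+2)e^{-p/8}\Big)\ge\frac C8 .$$
Since $\gamma^H\ge1/4$, some $v$ has expected gap at least $\alpha\beta/(32H)$. ∎
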